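\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\textbf{Proof:}}}{\hfill$\blacksquare$\vskip\belowdisplayskip}

\title{Exact Mixing Asymptotics and Cutoff for Gibbs Sampling\\ on Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs sampling, or Glauber dynamics, is the basic local Markov chain for the Ising model. On the Erd\H{o}s--R\'enyi graph $G(n,d/n)$ it is slowed down by vertices of large degree. Mossel and Sly proved that its mixing time is polynomial when $\tanh\beta<1/(e^2d)$, and later that it is $n^{1+\Theta(1/\log\log n)}$ whenever $d\tanh\beta<1$.

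We determine the relaxation time and the mixing time up to a factor $1+o(1)$, in zero field, throughout the regime $d\tanh\beta<1$. The relaxation time is asymptotic to $n/\lambda(\Delta)$, where $\Delta$ is the maximum degree and $\lambda(k)$ is an explicit sum of order $k^{-1/2}(\cosh\beta)^{-k}$. The mixing time is larger by a factor of order $\log\log n$. The chain has cutoff at an explicit deterministic time, and we identify the limit profile.

For arbitrary external fields and arbitrary interactions in $[0,\beta]$ we find the constant in the exponent: the largest possible mixing time is $n^{1+(\log\cosh\beta+o(1))/\log\log n}$. The upper bound extends to a deterministic class of graphs that are sparse on average.
\end{abstract}

\section{Introduction}

The Gibbs sampler draws from a spin system on a graph by resampling one spin at a time. The first question about such a chain is whether it mixes in polynomial time. When it does, one would like to know at what time it mixes, and whether the distance from equilibrium falls from nearly one to nearly zero over a much shorter period. Such an abrupt fall is called \emph{cutoff}.

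For the Ising model at high temperature on a graph of bounded degree, mixing takes order $n\log n$ steps. The random graph $G(n,d/n)$ behaves differently. It has vertices of degree about $\log n/\log\log n$, and the spin at such a vertex is held in place by its neighbors for a long time at every temperature. Mossel and Sly~\cite{MS09} proved that the mixing time is nevertheless $O(n^C)$ when $\tanh\beta<1/(e^2d)$. In~\cite{MS13} they showed that for all $d\tanh\beta<1$ it lies between $n^{1+c/\log\log n}$ and $n^{1+C/\log\log n}$, for some constants $c$ and $C$. The ratio of these bounds exceeds every power of $\log n$.

In this paper we reduce that ratio to $1+o(1)$ for the zero field model, and prove cutoff, in the whole range $d\tanh\beta<1$. For models with external fields we identify the optimal constant $C$. The rest of the introduction gives the definitions and results, discusses earlier work and outlines the argument. The proofs are in Section~\ref{sec:proofs}.

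\subsection{The Ising Model}

\begin{definition}
Let $G=(V,E)$ be a graph on $n$ vertices and let $\beta>0$. An (inhomogeneous) Ising model on $G$ is a distribution on $\{\pm1\}^V$ of the form
\[
\mu(\sigma)=\frac1Z\exp\Big(\sum_{\{u,v\}\in E}\beta_{u,v}\sigma_u\sigma_v+\sum_{v\in V}h_v\sigma_v\Big),
\qquad 0\le\beta_{u,v}\le\beta,\quad h_v\in\mathbb R .
\]
The homogeneous model is the one with $\beta_{u,v}\equiv\beta$ and $h\equiv0$.
\end{definition}
We write $\theta=\tanh\beta$ throughout.

\subsection{Gibbs Sampling}

To \emph{update} a vertex $v$ is to resample $\sigma_v$ from $\mu$ given the other spins. One step of the Gibbs sampler updates a uniformly chosen vertex. Let $\delta_{\rm disc}(k)$ be the total variation distance $\|\cdot\|$ from $\mu$ after $k$ steps, maximized over the initial state. Put
\[
\tau_{mix}(\eps)=\min\{k:\delta_{\rm disc}(k)\le\eps\},\qquad \tau_{mix}=\tau_{mix}(1/2e),
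\]
and let the relaxation time $\tau_{rel}$ be the inverse of the spectral gap.

The proofs use the continuous time chain, in which each vertex is updated at rate one. We write $\delta(t)$ for its worst case distance from $\mu$ at time $t$. Its relaxation time $\tau=\tau_{rel}/n$ is the best constant in $\Var_\mu f\le\tau\,\cE(f)$, where
\[
\cE(f)=\sum_v\cE_v(f),\qquad \cE_v(f)=\mu\big[\Var(f\mid\sigma_{V\setminus\{v\}})\big].
\]
We use the following standard facts; see~\cite{LP}. One has $\tau\ge1$, and $\tau$ is the maximum of the relaxation times of the connected components. If $\nu_t$ is the law at time $t$ started from $\nu$, then
\begin{equation}\label{eq:standard}
e^{-t/\tau}\le2\delta(t),\qquad \|\nu_t-\mu\|\le e^{-t/\tau}\max_\sigma\big(\nu(\sigma)/\mu(\sigma)\big)^{1/2}.
\end{equation}
We often run the chain on a set $\Lambda\subset V$ with the other spins \emph{frozen}. This is the Gibbs sampler of an inhomogeneous model on the subgraph induced by $\Lambda$.

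\subsubsection{Monotone Coupling and Censoring}

Give each vertex a rate one Poisson clock, and attach to each ring an independent mark, uniform on $[0,1]$. At a ring of $v$, the spin becomes $+$ if the mark is at most
$\frac12\big(1+\tanh(h_v+\sum_{u\sim v}\beta_{u,v}\sigma_u)\big)$, and $-$ otherwise. All chains below use the same rings and marks, which we call the \emph{updates}. The rule is increasing in the neighboring spins and in the field. So chains with ordered initial states and ordered frozen spins stay ordered. We write $X^x_t$ for the chain on $G$ started from $x$. To \emph{censor} an update is to ignore it.

\begin{proposition}[Peres and Winkler {\cite[Theorem 1.1]{PW}}]\label{prop:censor}
Start from the all $+$ state and update a given sequence of vertices. If some of the updates are censored, the resulting law stochastically dominates the uncensored one. From the all $-$ state the domination is reversed.
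\end{proposition}
By conditioning on the ring times, this applies to censoring a deterministic subset of $V\times[0,\infty)$.

\subsection{Erd\H{o}s--R\'enyi Random Graphs and Other Sparse Graphs}

In $G(n,d/n)$ each pair of vertices is an edge independently with probability $d/n$, where $d>0$ is fixed. \emph{With high probability} means with probability tending to one as $n\to\infty$. We write $d_v$ for the degree of $v$, $\Delta$ for the maximum degree, and $N_k$ for the number of vertices of degree $k$. The mean of $N_k$ is approximately
\[
m_k=ne^{-d}d^k/k!,\qquad\text{and we set}\qquad L=\max\{k:m_k\ge1\}=(1+o(1))\frac{\log n}{\log\log n}.
\]
Let $B(v,\ell)$ and $S(v,\ell)$ be the ball and the sphere of radius $\ell$ about $v$. We identify a vertex set with the subgraph it induces. The \emph{tree excess} of a connected graph $(V',E')$ is $|E'|-|V'|+1$. Put
\[
r=\lceil(\log\log n)^2\rceil,\qquad q=\lceil\sqrt{\log n}\,\rceil .
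\]

\begin{definition}
Let $C_0>0$ and $b>1$. A graph on $n$ vertices is \emph{$(C_0,b)$-sparse} if for every vertex $v$:
\begin{itemize}
\item[(S1)] for each $\ell\ge0$, at most $C_0b^\ell\log n$ self-avoiding paths with $\ell$ edges start at $v$;
\item[(S2)] $B(v,r)$ has tree excess at most $q$ and contains at most $q$ vertices $u$ with $d_u>q$.
\end{itemize}
\end{definition}

\subsection{Our Results}

Define
\begin{equation}\label{eq:lambda}
\lambda(k)=\frac1{(2\cosh\beta)^k}\sum_{j=0}^k\binom kj\sech\big(\beta(k-2j)\big).
\end{equation}
By Stirling's formula and dominated convergence, as $k\to\infty$,
\begin{equation}\label{eq:lambda-asym}
\lambda(k)=(1+o(1))\sqrt{\frac2{\pi k}}\,(\cosh\beta)^{-k}\sum_{i\in k+2\mathbb Z}\sech(\beta i).
\end{equation}
With $\mathcal N$ a standard normal variable, define the deterministic quantities
\[
t_n=\max_{k\ge0}\frac{\log m_k}{2\lambda(k)},\qquad
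M_n(t)=\sum_{k\ge0}m_ke^{-2\lambda(k)t},\qquad
\Psi(m)=\PP\big(|\mathcal N|\le\tfrac12\sqrt m\big).
\]

\begin{theorem}\label{thm:main}
Fix $d,\beta>0$ with $d\tanh\beta<1$, and consider the homogeneous model on $G(n,d/n)$.
\begin{itemize}
\item[(i)] \emph{Relaxation time.} With high probability, $\tau_{rel}=(1+o(1))\,n/\lambda(\Delta)$.
\item[(ii)] \emph{Cutoff.} We have $t_n=\Theta(\log\log n/\lambda(L))$. For every $\eps\in(0,1)$ there is $C=C(d,\beta,\eps)$ such that with high probability
\[
|\tau_{mix}(\eps)-nt_n|\le\frac{C\,nt_n}{\log\log n}.
\]
\item[(iii)] \emph{Profile.} In probability,
\[
\sup_{k\ge0}\big|\delta_{\rm disc}(k)-\Psi(M_n(k/n))\big|\to0
\qquad\text{and}\qquad
\sup_{t\ge0}\big|\delta(t)-\Psi(M_n(t))\big|\to0 .
\]
\end{itemize}
\end{theorem}

In particular $\tau_{mix}$ has order $n(\cosh\beta)^{\Delta}\sqrt{\log n\,\log\log n}$. The next theorem shows that external fields and weaker interactions cannot increase the base $\cosh\beta$.

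\begin{theorem}\label{thm:fields}
Fix $d,\beta>0$ with $d\tanh\beta<1$. With high probability over $G(n,d/n)$, the supremum of $\tau_{mix}$ over all interactions $\beta_{u,v}\in[0,\beta]$ and all fields $h\in\mathbb R^V$ is
\[
n^{1+(\log\cosh\beta+o(1))/\log\log n}.
\]
\end{theorem}

The upper bound here is a case of a deterministic statement.

\begin{theorem}\label{thm:general}
Suppose $b\tanh\beta<1$ and $n\ge n_0(C_0,b,\beta)$. Every inhomogeneous model on a $(C_0,b)$-sparse graph with $n$ vertices satisfies
\[
\tau_{mix}\le n\,(\cosh\beta)^{\Delta}\exp\big(2\sqrt{\log n}\,(\log\log n)^3\big).
\]
\end{theorem}

\begin{remark}
The vertices of maximum degree determine the relaxation time, but they need not determine the mixing time. Lowering the degree by one speeds a vertex up by a constant factor and multiplies the number of such vertices by about $L/d$. The maximum defining $t_n$ is attained at $k=L-j$ with $j$ bounded. Comparing $k$ with $k-2$ shows that $j\ge2/\sinh^2\beta-1-o(1)$, which is large when $\beta$ is small.
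\end{remark}

\subsection{Related Work and Open Problems}

The closest results are those of Mossel and Sly. Their first paper~\cite{MS09} gives polynomial mixing for $\tanh\beta<1/(e^2d)$, and a lower bound $n^{1+\Omega(1/\log\log n)}$ from isolated stars. Theorem~2 of~\cite{MS13} gives $n^{1+\Theta(1/\log\log n)}$ for the mixing and relaxation times when $d\tanh\beta<1$, and its upper bound allows arbitrary fields. To our knowledge these were the best bounds in this regime. Their local estimate goes through the cut-width of Galton--Watson trees and loses a constant factor in the exponent. We replace that estimate, and keep their censoring argument for passing from local to global mixing.

The condition $d\tanh\beta<1$ cannot be relaxed. For $d\tanh\beta>1$ mixing takes exponential time, as follows from~\cite{GM,DM}; see~\cite{MS13}. For $d\tanh\beta=1$, Prodromidis and Sly proved a polynomial upper bound~\cite{PS25} and a lower bound of order $n^{3/2}$ steps~\cite{PS26}. Bounds of the form $n^{1+o(1)}$ for other two-spin models on $G(n,d/n)$ appear in~\cite{BGGS,EF,LMRW}.

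Lubetzky and Sly proved cutoff for the Ising model on lattices under strong spatial mixing~\cite{LS13}, and on all graphs of bounded degree when $\beta$ is small in terms of the maximum degree~\cite{LS17}. There cutoff occurs after order $n\log n$ steps. The plan of comparing the dynamics with a product chain on well separated regions comes from~\cite{LS13}. Here the regions surround the vertices of largest degree, and they have to stay independent for a time much longer than the distance between them. The function $\Psi$ is the limit profile of the walk on the hypercube~\cite{DGM}. Cutoff times of the same form as $t_n$ are known for products of chains with unequal rates~\cite{BLY}. Theorem~\ref{thm:main}(i) is a formula of Eyring--Kramers type, in the sense of the theory of metastability~\cite{BdH}.

We do not obtain first order asymptotics for a given nonzero field. The case of a constant field $h$ is a natural next problem. It should depend on whether $|h|<\beta$, since for $|h|>\beta$ the leaves of a star are biased towards the field whatever the spin at the center. We also do not treat $d\tanh\beta$ tending to one with $n$.

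\subsection{Proof Technique}

Call a vertex a \emph{hub} if its degree is at least $L-L^{2/3}$. The main steps are as follows.
\begin{itemize}
\item On a tree, a vertex of degree $D$ multiplies the relaxation time by at most $(\cosh\beta)^De^{O(\sqrt D)}$, whatever the fields. A ball contains few vertices of large degree, and they can be separated by deleting few edges. So only the largest degree in the ball matters.
\item Censoring turns this into a bound for the whole graph, which gives Theorem~\ref{thm:general}. It also shows that with the hubs frozen, the rest of the graph mixes in time $o(1/\lambda(L))$.
\item In equilibrium a hub $v$ flips at rate about $\lambda(d_v)/2$. Just after a flip its neighbors are nearly balanced, but they lean towards the new spin before $v$ is updated again. Hence few flips are undone, and the spin decorrelates at rate $(1+o(1))\lambda(d_v)$.
\item After a short initial period, the trajectory of a hub is determined by its spin and by the updates near it. The final configuration is determined by the final hub spins and by a disjoint set of updates.
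\item The distance from equilibrium is therefore that of a family of independent biased bits, and the central limit theorem finishes the proof.
\end{itemize}

\section{Proofs}\label{sec:proofs}

Time is continuous unless stated otherwise, and $n$ is large. The letters $c,C$ denote positive constants, depending only on $(d,\beta)$ or on $(C_0,b,\beta)$, that may change from line to line. In Sections~\ref{sec:trees}--\ref{sec:spatial} the model is inhomogeneous and all bounds are uniform in the fields.

\subsection{Relaxation Time on Trees}\label{sec:trees}

The first lemma is a standard comparison, of the kind used in~\cite{BKMP,MS09}.

\begin{lemma}\label{lem:edge}
Deleting an edge changes $\tau$ by a factor of at most $e^{2\beta}$. A forest with $N$ vertices and degrees at most $q$ has $\tau\le\exp(2\beta q\log_2N)$.
\end{lemma}
\begin{proof}
The ratio of the two Gibbs measures lies in an interval $[z,ze^{2\beta}]$. Both $\Var f$ and $\cE_v(f)$ are minima of $\mu[(f-g)^2]$, over constant $g$ and over $g$ not depending on $\sigma_v$ respectively. This gives the first claim. A tree on $N\ge2$ vertices has a vertex whose removal leaves components of size at most $N/2$. Delete the edges at that vertex and use induction.
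\end{proof}

The next lemma produces the constant $\cosh\beta$. It combines a two-block decomposition of the variance, in the spirit of~\cite{JSTV}, with Chernoff's exponential tilting.

\begin{lemma}\label{lem:root}
Let $v$ be a vertex of degree $D$ in a tree $\cT$. Suppose the relaxation time on $\cT\setminus\{v\}$ is at most $\tau'$ for all fields, where $\tau'\ge1$. Then the relaxation time on $\cT$ is at most
$4\tau'e^{2\beta\sqrt D}(\cosh\beta)^D$.
\end{lemma}
\begin{proof}
Let $u_1,\dots,u_D$ be the neighbors of $v$, and put $\beta_i=\beta_{v,u_i}$ and $Y=\sum_i\beta_i\sigma_{u_i}$. Let $\nu_0$ be the Ising measure on $\cT\setminus\{v\}$ with the given fields. Set $\psi(s)=\log\nu_0[e^{sY}]$ and $\nu_s=e^{sY-\psi(s)}\nu_0$. Given $\sigma_v=\pm$, the other spins have law $\nu_\pm:=\nu_{\pm1}$. Let $\omega=\min(\nu_+,\nu_-)$ and $\alpha=\sum_x\omega(x)$.

We first show $\tau\le4\tau'/\alpha$. Write $p_\pm=\mu(\sigma_v=\pm)$, $f_\pm=f(\pm,\cdot)$, $a_\pm=\nu_\pm[f_\pm]$ and $W=\mu[\Var(f\mid\sigma_v)]$. Then
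\[
\Var f=W+p_+p_-(a_+-a_-)^2,\qquad W\le\tau'\sum_{u\ne v}\cE_u(f),
\]
and
\[
\cE_v(f)=\sum_x\frac{p_+\nu_+(x)\,p_-\nu_-(x)}{p_+\nu_+(x)+p_-\nu_-(x)}\,(f_+-f_-)^2(x)\ \ge\ p_+p_-\sum_x\omega(x)(f_+-f_-)^2(x).
\]
Sum the inequality $(a_+-a_-)^2\le3[(a_+-f_+)^2+(f_+-f_-)^2+(f_--a_-)^2]$ against $p_+p_-\omega$. This gives $\alpha p_+p_-(a_+-a_-)^2\le3(W+\cE_v(f))$, and so $\tau\le4\tau'/\alpha$.

It remains to bound $\alpha$. Choose $s\in(-1,1)$ with $\psi'(s)=y:=\frac12(\psi(1)-\psi(-1))$. Then
\[
\frac{\nu_{\pm}}{\nu_s}=\exp\big((\pm1-s)(Y-y)-I\big),\qquad
I=\tfrac{1+s}2\psi(1)+\tfrac{1-s}2\psi(-1)-\psi(s).
\]
Under $\nu_s$ the spins $\sigma_{u_i}$ are independent, and $Y$ has mean $y$ and variance at most $\beta^2D$. By Jensen's inequality,
\[
\alpha\ge e^{-I}\nu_s\big[e^{-2|Y-y|}\big]\ge e^{-I-2\beta\sqrt D}.
\]
Put $g=\log\cosh$ and define $z_i$ by $\nu_0[\sigma_{u_i}]=\tanh z_i$. Then $I=\sum_iI_i$, where
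\[
I_i=\tfrac{1+s}2g(z_i+\beta_i)+\tfrac{1-s}2g(z_i-\beta_i)-g(z_i+s\beta_i)=\int_{-\beta_i}^{\beta_i}F_i(x)\sech^2(z_i+x)\,dx.
\]
Here $F_i$ is the tent function that vanishes at $\pm\beta_i$ and has its peak, of height $\beta_i(1-s^2)/2\le\beta_i/2$, at $s\beta_i$. For $0<w<\beta_i/2$, the set $\{F_i>w\}$ is an interval of length at most $2(\beta_i-2w)$. The integral of $\sech^2$ over an interval of length $2\ell$ is at most $2\tanh\ell$. Hence
\[
I_i\le\int_0^{\beta_i/2}2\tanh(\beta_i-2w)\,dw=\log\cosh\beta_i ,
\]
and $I\le D\log\cosh\beta$.
\end{proof}

\subsection{Relaxation and Mixing in Tree-Like Graphs}

\begin{proposition}\label{prop:treelike}
Let $F$ be a graph with $N$ vertices and degrees at most $D$. Suppose $F$ becomes a forest after deleting at most $q$ edges, and has at most $q$ vertices of degree greater than $q$. Then
\[
\tau\le4(\cosh\beta)^D\exp\big(2\beta(2q+\sqrt D+q\log_2N)\big).
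\]
\end{proposition}
\begin{proof}
Delete at most $q$ edges to obtain a forest. Delete at most $q$ more so that each component contains at most one vertex of degree greater than $q$. By Lemma~\ref{lem:edge} this costs a factor $e^{4\beta q}$. In each component apply Lemma~\ref{lem:root} at a vertex of largest degree, with $\tau'=\exp(2\beta q\log_2N)$ from Lemma~\ref{lem:edge}.
\end{proof}

The following bound converts relaxation into mixing with no restriction on the size of the fields.

\begin{lemma}\label{lem:warm}
On a graph with $N$ vertices and $N'$ edges, $\delta(2s)\le(N+e^{3\beta N'})e^{-s/\tau}$ for all $s>0$.
\end{lemma}
\begin{proof}
Let $\nu=\prod_v\nu_v$ be the product measure with the same fields, so that $\mu\ge e^{-2\beta N'}\nu$. With probability at least $1-Ne^{-s}$ every clock rings in $[0,s]$. Condition on ring times for which this happens. For the state at time $s$ to be $y$, the last mark at each $v$ must lie in a deterministic interval of length at most $e^{2\beta d_v}\nu_v(y_v)$. The marks are independent, so the conditional law at time $s$ is at most $e^{4\beta N'}\nu\le e^{6\beta N'}\mu$. Now apply~\eqref{eq:standard} on $[s,2s]$ and use $\tau\ge1$.
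\end{proof}

Define
\[
T(D)=(\cosh\beta)^D\exp\big(\sqrt{\log n}\,(\log\log n)^3\big),\qquad J=\lceil4\log_2n\rceil .
\]

\begin{corollary}\label{cor:local}
Let $G$ be $(C_0,b)$-sparse, and let $Q\subset B(u,r)$ consist of vertices of degree at most $D$. With any frozen spins outside $Q$, the chain on $Q$ has $\delta(T(D))\le1/(8n)$.
\end{corollary}
\begin{proof}
By (S1), $\Delta\le C\log n$, and $Q$ has at most $e^{Cr}$ vertices and edges. By (S2), Proposition~\ref{prop:treelike} applies with degree bound $\min(D,\Delta)$ and gives $\tau\le(\cosh\beta)^De^{Cqr}$. Thus $T(D)/\tau\ge e^{qr}$, which is of larger order than $e^{Cr}+\log n$. Apply Lemma~\ref{lem:warm}.
\end{proof}

\subsection{Spatial Decay of Correlation and Global Mixing}\label{sec:spatial}

Let $\Gamma(u,w)$ be the sum of $\theta^{\ell}$ over the self-avoiding paths in $G$ from $u$ to $w$, where $\ell$ is the number of edges of the path. The next lemma is the decay estimate of~\cite{MS09,MS13}.

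\begin{lemma}\label{lem:influence}
Consider an Ising model on a subgraph of $G$. If $\zeta,\zeta'$ are configurations on a set $A$ and $u\notin A$, then
\[
\big|\mu(\sigma_u=+\mid\sigma_A=\zeta)-\mu(\sigma_u=+\mid\sigma_A=\zeta')\big|\le\sum_{w\in A:\ \zeta_w\ne\zeta'_w}\Gamma(u,w).
\]
\end{lemma}
\begin{proof}
By Weitz~\cite[Theorem 3.1]{W}, each probability equals the marginal at the root of the tree of self-avoiding walks from $u$. In that tree the copies of vertices of $A$ carry the prescribed spins, and the leaves that close a cycle carry fixed spins that do not depend on $\zeta$. By~\cite[Lemma 4.1]{BKMP}, the influence of one spin on another in a tree is largest when there are no fields and no other fixed spins. So changing one fixed spin at depth $\ell$ changes the root marginal by at most $\theta^\ell$. Change the copies of the disagreeing vertices one at a time.
\end{proof}

For the rest of this subsection $G$ is $(C_0,b)$-sparse and $b\theta<1$. Summing (S1) over path lengths gives a constant $\gamma>0$ such that
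\begin{equation}\label{eq:decay}
\sum_{w:\ \dist(u,w)\ge\ell}\Gamma(u,w)\le e^{-\gamma\ell}
\quad\text{and}\quad |B(u,\ell)|\le e^{C\ell}
\qquad\text{for all }u\in V\text{ and }\ell\ge r .
\end{equation}
The symmetric matrix $A(u,w)=\frac1{4n}+\Gamma(u,w)\mathbf 1\{\dist(u,w)\ge r\}$ therefore has row and column sums at most $\frac12$.

The following recursion is the one in the proof of~\cite[Theorem 3]{MS13}. We need it vertex by vertex, and after an initial period of censoring.

\begin{lemma}\label{lem:step}
Let $Y^+,Y^-$ be the chains on $\Lambda\subset V$ started from all $+$ and all $-$, with the same frozen spins outside $\Lambda$. The updates in a deterministic subset of $\Lambda\times[0,s]$ may be censored. Put $p_t(u)=\PP(Y^+_t(u)\ne Y^-_t(u))$ for $u\in\Lambda$. Then $p_t(u)$ is nonincreasing in $t$. If all vertices of $\Lambda\cap B(u,r)$ have degree at most $D$, then
\[
p_{s+T(D)}(u)\le\sum_{w\in\Lambda}A(u,w)\,p_s(w).
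\]
\end{lemma}
\begin{proof}
By monotonicity, $p_t(u)=\PP(Y_t^+(u)=+)-\PP(Y_t^-(u)=+)$. By Proposition~\ref{prop:censor}, further censoring can only increase this difference. Censoring all updates in a time interval gives the first claim.

For the second, censor all updates after time $s$ outside $Q=\Lambda\cap B(u,r-1)$, and condition on $Y_s^+$ and $Y_s^-$. If these are equal, the two conditional marginals at $u$ at time $s+T(D)$ are equal. Otherwise, by Corollary~\ref{cor:local} and Lemma~\ref{lem:influence}, they differ by at most
\[
\frac2{8n}+\sum_{w\in\Lambda\setminus Q}\Gamma(u,w)\mathbf 1\{Y^+_s(w)\ne Y^-_s(w)\}\le\sum_{w\in\Lambda}A(u,w)\mathbf 1\{Y^+_s(w)\ne Y^-_s(w)\}.
\]
Take expectations.
\end{proof}

\begin{corollary}\label{cor:global}
Suppose all vertices of $\Lambda$ have degree at most $D$, and freeze the spins outside $\Lambda$ arbitrarily. With probability at least $1-n^{-3}$, the chains on $\Lambda$ from all initial states agree at time $JT(D)$. In particular $\delta(JT(D))\le n^{-3}$ and $\tau\le JT(D)$.
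\end{corollary}
\begin{proof}
By Lemma~\ref{lem:step}, $\sum_up_t(u)$ is at least halved in each period of length $T(D)$, and $n2^{-J}\le n^{-3}$. All other chains lie between $Y^-$ and $Y^+$. The bound on $\tau$ follows from~\eqref{eq:standard}.
\end{proof}

\begin{proof} (Theorem~\ref{thm:general})
Apply Corollary~\ref{cor:global} with $\Lambda=V$ and $D=\Delta$. With probability $1-o(1)$ there are at most $2nJT(\Delta)$ rings by time $JT(\Delta)$. So the discrete chains from all initial states coalesce within this many steps with probability $1-o(1)$.
\end{proof}

\subsection{Some Properties of the Random Graph}

From now on $G$ is distributed as $G(n,d/n)$ and $d\theta<1$. Fix $b_0$ and $b$ with $\max(d,1)<b_0<b<1/\theta$. We repeatedly use that a binomial variable with mean at most $m$ is at least $k$ with probability at most $m^k/k!$. The volume and tree excess bounds in the next proof are as in~\cite{MS09,MS13}.

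\begin{lemma}\label{lem:sparse}
For some constant $C_0$, the graph $G$ is $(C_0,b)$-sparse with high probability.
\end{lemma}
\begin{proof}
Choose $s_0>0$ with $d(e^s-1)\le b_0s$ on $[0,s_0]$. Given the exploration of $B(v,\ell)$, the size of $S(v,\ell+1)$ is dominated by a $\mathrm{Bin}(n|S(v,\ell)|,d/n)$ variable. By induction, $\EE\exp(s_0b_0^{-\ell}|S(v,\ell)|)\le e^{s_0}$. Markov's inequality and a union bound show that with high probability $|B(v,\ell)|\le Cb_0^\ell\log n$ for all $v$ and $\ell$.

If some $B(v,r)$ has tree excess at least two, then $G$ has a connected subgraph with $j\le4r+1$ vertices and $j+1$ edges. The expected number of these is at most $e^{Cr}/n=o(1)$. In a graph of tree excess at most one, two vertices are joined by at most two self-avoiding paths. So for $\ell\le r$, at most $2Cb_0^\ell\log n$ self-avoiding paths of length $\ell$ start at any vertex. For $\ell=r$ this is at most $b^r$. Cutting a longer path into pieces of length $r$ and a remainder gives (S1).

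Finally, suppose $B(v,r)$ contains $q$ vertices of degree greater than $q$. Mark them and join them to $v$ in a breadth first search tree. The result is a tree with at most $qr+1$ vertices and at most $q+1$ leaves. The degrees of the marked vertices within this tree therefore sum to at most $3q$. So at least $(q^2-3q)/2\ge q^2/3$ further edges meet the marked vertices. Given that the tree is present, this has probability at most $(3ed/q)^{q^2/3}\le n^{-3}$. By Cayley's formula, the expected number of marked trees in $G$ with at most $qr+1$ vertices is at most $ne^{Cqr}=n^{1+o(1)}$. This proves (S2).
\end{proof}

From $m_{k-1}=km_k/d$ and $m_{L+1}<1\le m_L$ we get
\begin{equation}\label{eq:mk}
m_{L-j}\le\Big(\frac{L+1}d\Big)^{j+1}\quad(0\le j\le L),\qquad m_{L-1}\ge\frac Ld,\qquad\sum_{k\ge L+2}m_k=o(1).
\end{equation}
The binomial tail bound gives
\begin{equation}\label{eq:tail}
\EE\,\#\{v:d_v\ge k\}\le nd^k/k!=e^dm_k .
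\end{equation}

\begin{lemma}\label{lem:degrees}
Fix $j_0\ge1$. With high probability $|N_k-m_k|\le\sqrt{m_k}\,\log L$ for all $L-j_0\le k\le L+1$, and $|\Delta-L|\le1$.
\end{lemma}
\begin{proof}
For these $k$ and distinct $u,v$ we have $\PP(d_v=k)=(m_k/n)(1+O(L^2/n))$. Conditioning on whether $u\sim v$ gives $\PP(d_u=d_v=k)=(m_k/n)^2(1+O(L^2/n))$. Since $m_k\le L^{O(1)}$, it follows that $\EE(N_k-m_k)^2\le2m_k$. Chebyshev's inequality gives the first claim, and hence $N_{L-1}>0$. By~\eqref{eq:mk} and~\eqref{eq:tail}, $\Delta\le L+1$ with high probability.
\end{proof}

We now fix the scales used in the rest of the paper:
\[
D_0=\lceil L-L^{2/3}\rceil,\qquad D_1=\lceil L(\log L)^{-1/8}\rceil,\qquad R_i=\lceil L(\log L)^{i/4}\rceil\quad(i=1,2,3).
\]
Each of $L,R_1,R_2,R_3,\log n$ is of smaller order than the next. The set of hubs is $H=\{v:d_v\ge D_0\}$.

We also fix two constants $\ell_0$ and $t_0$. On a rooted tree $\cT$, take all interactions equal to $\beta$, with field $\beta$ at the root and no other field. Freeze level $\ell_0$ to $-$ and start the chain from all $-$. Let $\phi(\cT)\in[-1,1]$ be the expected root spin at time $t_0$. It depends only on the first $\ell_0$ levels. With no frozen spins the equilibrium mean at the root is $\theta$. So by Lemma~\ref{lem:influence}, the limit of $\phi(\cT)$ as $t_0\to\infty$ is at least $\theta$ minus $2\theta^{\ell_0}$ times the size of level $\ell_0$. For a Poisson$(d)$ Galton--Watson tree this lower bound has mean $\theta-2(d\theta)^{\ell_0}$. We can therefore choose $\ell_0\ge2$, and then $t_0$, so that $\EE\phi(\cT)\ge3\theta/4$ for that tree.

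\begin{lemma}\label{lem:hubs}
With high probability $|H|\le\exp(L^{3/4})$, and every hub $v$ has the following properties.
\begin{itemize}
\item[(H1)] $B(v,2R_3)$ is a tree, and each of its vertices $u\ne v$ has $d_u\le D_1$.
\item[(H2)] At least $e^{-d}L/2$ neighbors of $v$ have degree one.
\item[(H3)] $\sum_{u\sim v}\phi(\cT_u)\ge\theta d_v/2$, where $\cT_u$ is the component of $B(v,2R_3)\setminus\{v\}$ containing $u$, rooted at $u$.
\end{itemize}
\end{lemma}
\begin{proof}
By~\eqref{eq:mk} and~\eqref{eq:tail}, both $\EE|H|$ and $z:=nd^{D_0-2}/(D_0-2)!$ are at most $\exp(CL^{2/3}\log L)$. This gives the bound on $|H|$.

The expected number of self-avoiding paths of length between $1$ and $2R_3$ from a hub to a vertex of degree above $D_1$ is at most
\[
\sum_{\ell\le2R_3}z\,d^\ell\,\frac{d^{D_1-2}}{(D_1-2)!}\le\exp\big(CR_3-cL(\log L)^{7/8}\big)=o(1).
\]
Here at each endpoint we discarded the path edge and a possible edge to the other endpoint. If $B(v,2R_3)$ contains a cycle, there is a self-avoiding path from $v$ of length $\ell\le4R_3$ with one more edge from its last vertex to an earlier one. This uses at most two edges at $v$. The expected number of such subgraphs with $v\in H$ is at most $\sum_{\ell\le4R_3}z\,d^\ell\,\ell d/n=o(1)$. This proves (H1).

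Now condition on the neighbors of $v$, with $D_0\le d_v\le L+1$. The graph $G\setminus\{v\}$ is still Erd\H{o}s--R\'enyi. Its breadth first exploration to depth $\ell_0$ from these neighbors can be coupled with $d_v$ independent Poisson$(d)$ Galton--Watson trees, with error probability $O(L^2/n)$. For those trees, Hoeffding's inequality shows that (H2) and (H3) fail with probability at most $e^{-cL}$. Since $\EE|H|=e^{o(L)}$, and $\Delta\le L+1$ with high probability, a union bound completes the proof.
\end{proof}

In the next two subsections we fix a graph satisfying the conclusions of Lemmas~\ref{lem:sparse}--\ref{lem:hubs} and consider the homogeneous model. Probabilities refer to the dynamics. Put
\[
B_v=B(v,R_2),\qquad U=\bigcup_{v\in H}B_v,\qquad U'=\bigcup_{v\in H}B(v,R_3).
\]
By (H1) both unions are disjoint, and by~\eqref{eq:decay} we have $|U|\le e^{CR_2}=o(n)$. There are two auxiliary time scales,
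\[
T_0=JT(D_0),\qquad T_1=JT(D_1).
\]
By Corollary~\ref{cor:global}, $T_0$ suffices to mix any subset of $V\setminus H$, and $T_1$ any subset of $U'\setminus H$. Since $\lambda(L)\le(\cosh\beta)^{-L}$ and $\sqrt{\log n}\,(\log\log n)^3=o(L^{2/3})$,
\begin{equation}\label{eq:scales}
L^2\le T_1\le T_0,\qquad T_1=e^{o(L)},\qquad T_0\lambda(L)=o(1).
\end{equation}

\subsection{The Flip Rate of a Hub}

For a hub $v$, let $\mu_v$ be the homogeneous model on the tree $B_v$ with free boundary. Let $Z_t$ be its stationary Gibbs sampler, and put $\rho_v(t)=\EE[Z_0(v)Z_t(v)]$. Write $\Sigma=\sum_{u\sim v}\sigma_u$, and let $\nu_0$ be the homogeneous model on $B_v\setminus\{v\}$. Under $\nu_0$ the neighbors of $v$ are independent uniform signs, so
\begin{equation}\label{eq:tilt}
\mu_v(\pm,x)=\tfrac12(\cosh\beta)^{-d_v}e^{\pm\beta\Sigma(x)}\nu_0(x).
\end{equation}
The Dirichlet form of the spin at $v$ is therefore
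\begin{equation}\label{eq:energy}
\cE(\sigma_v)=\mu_v[\sech^2(\beta\Sigma)]=(\cosh\beta)^{-d_v}\nu_0[\sech(\beta\Sigma)]=\lambda(d_v).
\end{equation}

\begin{proposition}\label{prop:rate}
For every hub $v$ and all $t\ge0$,
\[
e^{-\lambda(d_v)t}\le\rho_v(t)\le e^{-(1-5L^{-1/3})\lambda(d_v)t}.
\]
\end{proposition}
\begin{proof}
Write $\lambda=\lambda(d_v)$, and let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of minus the generator. Since $\sigma_v$ has mean zero and variance one, $\rho_v(t)=\sum_{i\ge1}w_ie^{-\lambda_it}$ with $w_i\ge0$, $\sum w_i=1$ and $\sum w_i\lambda_i=\lambda$. Jensen's inequality gives the lower bound. For the upper bound it suffices to show $\lambda_1\ge(1-5L^{-1/3})\lambda$.

The span of the first three eigenfunctions contains some $f\ne0$ with $\mu_v[f\mid\sigma_v]=0$. Corollary~\ref{cor:global} holds for any fields on $B_v\setminus\{v\}$, so $\mu_v[f^2]=\mu_v[\Var(f\mid\sigma_v)]\le T_1\cE(f)$. Hence $\lambda_2\ge1/T_1$ and $\sum_{i\ge2}w_i\le\lambda T_1$. With $T=LT_1$ we obtain
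\begin{equation}\label{eq:rho-upper}
1-\rho_v(T)\le\lambda_1T+\lambda T_1 .
\end{equation}

We bound the left side from below by counting flips of $v$. By~\eqref{eq:tilt}, the stationary rate of jumps from $(-,x)$ to $(+,x)$ is $\frac14(\cosh\beta)^{-d_v}\sech(\beta\Sigma(x))\nu_0(x)$. So $v$ flips at total rate $\lambda/2$. At a flip to $+$, the other spins have the law $\nu_*\propto\sech(\beta\Sigma)\,\nu_0$, and $\nu_*\le C\sqrt L\,\nu_0$ because $\nu_0(|\Sigma|\le1)\ge c/\sqrt L$.

Let $\kappa$ be the probability that $v$ flips within time $T$ when it starts at $+$ and the other spins start from $\nu_*$. Let $F$ be the number of flips of $Z(v)$ in $[0,T]$, and let $F'$ be the number of those that are followed by another flip within time $T$. Then $\EE F=\lambda T/2$. By the Markov property and spin symmetry, $\EE F'=\kappa\lambda T/2$. Since $F'\ge F-1$, we have $\mathbf 1\{F=1\}\ge F-2F'$. Thus
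\begin{equation}\label{eq:rho-lower}
1-\rho_v(T)\ge2\PP(F=1)\ge\lambda T(1-2\kappa).
\end{equation}

Until $v$ flips, the other spins follow the chain with $v$ frozen to $+$. If $\Sigma_s$ is the neighbor sum in that chain, then
\[
\kappa\le\int_0^T\EE_{\nu_*}\big[(1+e^{2\beta\Sigma_s})^{-1}\big]\,ds .
\]
Start the frozen chain from $\nu_0$ instead. The branches at $v$ then evolve independently. Each dominates the stationary zero field chain on that branch, so each neighbor of $v$ has nonnegative mean. A neighbor of degree one has mean $\theta(1-e^{-s})$. By (H2), $\EE_{\nu_0}\Sigma_s\ge cL\min(s,1)$, and Hoeffding's inequality gives
\[
\EE_{\nu_0}\big[(1+e^{2\beta\Sigma_s})^{-1}\big]\le2\exp\big(-cL\min(s,1)^2\big).
\]
Split the integral at $L^{-1/3}$ and at $1$. Bound the integrand by one on the first piece, and use $\nu_*\le C\sqrt L\,\nu_0$ on the other two. As $T=e^{o(L)}$,
\[
\kappa\le L^{-1/3}+C\sqrt L\,\big(e^{-cL^{1/3}}+Te^{-cL}\big)\le2L^{-1/3}.
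\]
Now~\eqref{eq:rho-upper} and~\eqref{eq:rho-lower} give $\lambda_1\ge\lambda(1-4L^{-1/3}-L^{-1})$, as required.
\end{proof}

\subsection{Reduction to Independent Hubs}

In this subsection $t$ is any time with
\begin{equation}\label{eq:range}
1/\lambda(L)\le t\le L/\lambda(L),
\end{equation}
and all estimates are uniform in $t$. Note that $t\le e^{CL}$ and $T_0=o(t)$. We first show that, from any initial state, a hub soon settles on one value.

\begin{lemma}\label{lem:quiet}
For each hub $v$ and $s\ge0$ there is an event $\mathcal Q_v(s)$, determined by the updates in $B_v\times[s,s+2T_1]$, with $\PP(\mathcal Q_v(s))\ge1-e^{-cL}$. On this event, for every $x$, the spin $X^x(v)$ is constant during $[s+T_1,s+2T_1]$. Moreover, the chain started from all $+$ has spin $+$ at $v$ at time $T_1$ with probability at least $1-e^{-cL}$.
\end{lemma}
\begin{proof}
Extend the updates to negative times. For a ring of $v$ at time $s'$ and a sign $a$, define a comparison chain on $B(v,\ell_0)\setminus\{v\}$. It starts at time $s'-t_0$ from all $-a$, with $v$ frozen to $a$ and $S(v,\ell_0+1)$ frozen to $-a$. Call the ring \emph{confirming} if, for both signs $a$, its mark would set $v$ to $a$ given the neighboring spins of this comparison chain.

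By (H3), $a$ times the neighbor sum in the comparison chain at time $s'$ is a sum of $d_v$ independent signs with mean at least $\theta d_v/2$. It is independent of the clock and marks at $v$. By Hoeffding's inequality it exceeds $\theta d_v/4$ except with probability $e^{-cL}$. In that case the update gives $-a$ with probability at most $e^{-\beta\theta d_v/2}$. So the expected number of non-confirming rings in a period of length $2T_1=e^{o(L)}$ is at most $e^{-cL}$.

Let $\mathcal Q_v(s)$ be the event that every ring of $v$ in $[s+t_0,s+2T_1]$ is confirming, and that some subinterval of $[s,s+T_1]$ of length $t_0$ has no ring of $v$. The second requirement fails with probability at most $(1-e^{-t_0})^{\lfloor T_1/t_0\rfloor}\le e^{-L}$. If $X^x(v)=a$ during $[s'-t_0,s')$, then by monotonicity a confirming ring at $s'$ leaves it equal to $a$. By induction over the rings, on $\mathcal Q_v(s)$ the spin is constant from the start of the empty subinterval until time $s+2T_1$.

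For the last claim, note that the all $+$ state lies above every comparison chain at time $0$. The same induction shows that the spin stays $+$ if all rings of $v$ in $[0,T_1]$ are confirming.
\end{proof}

Next we show that a settled hub follows a local chain. For a hub $v$ and a sign $a$, let $Z^{v,a}$ be the Gibbs sampler of $\mu_v$, started at time $T_1$ from an independent sample of $\mu_v(\,\cdot\mid\sigma_v=a)$, with the updates of $v$ censored during $[T_1,2T_1]$. At time $2T_1$ its law is still $\mu_v(\,\cdot\mid\sigma_v=a)$. Hence
\begin{equation}\label{eq:Zmean}
\EE Z^{v,a}_s(v)=a\,\rho_v(s-2T_1)\qquad(s\ge2T_1).
\end{equation}

\begin{lemma}\label{lem:shield}
For each hub $v$ there is an event $\mathcal S_v$, determined by the updates in $B_v\times[T_1,t]$, with $\PP(\mathcal S_v)\ge1-e^{-L}$. On this event the following holds for all $x$ and $a$. If $X^x(v)=a$ throughout $[T_1,2T_1]$, then $X^x_s(v)=Z^{v,a}_s(v)$ for all $s\in[2T_1,t]$.
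\end{lemma}
\begin{proof}
For signs $a,a'$, let $Y^{a,a'}$ be the chain on $B(v,R_2-1)\setminus\{v\}$ started at time $T_1$ from all $a'$, with $v$ frozen to $a$ and $S(v,R_2)$ frozen to $a'$. Let $\mathcal S_v$ be the event that
\begin{itemize}
\item[(a)] for both $a$, the chains $Y^{a,+}$ and $Y^{a,-}$ agree on $B(v,R_1)$ at time $2T_1$;
\item[(b)] $Y^{+,+}$ and $Y^{-,-}$ agree on $S(v,R_1)$ at all times in $[2T_1,t]$.
\end{itemize}
By Corollary~\ref{cor:global}, at any time $s\ge2T_1$ each of the four chains is within $n^{-3}$ of its stationary law. The pairs in (a) and (b) are ordered, so the probability of disagreement at a vertex is a difference of marginals. By Lemma~\ref{lem:influence} and~\eqref{eq:decay}, the expected number of disagreements in (a) for a given $a$, or in (b) at a given time $s\ge2T_1$, is at most
\[
|B(v,R_1)|\big(2n^{-3}+e^{-\gamma(R_2-R_1)}\big)+\sum_{u\in S(v,R_1)}\Gamma(u,v)\le e^{-cR_1}.
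\]
A disagreement at a vertex lasts until the next ring there, and so for at least one unit of time with probability at least $1/e$. Apply the strong Markov property at the first disagreement in (b), and integrate the last bound over $[2T_1,t+1]$. This shows that (b) fails with probability at most $e(t+1)e^{-cR_1}$. Since $t\le e^{CL}$ and $L=o(R_1)$, we get $\PP(\mathcal S_v)\ge1-e^{-L}$.

Suppose $\mathcal S_v$ holds and $X^x(v)=a$ on $[T_1,2T_1]$. The chains $X^x$ and $Z^{v,a}$ use the same update rule in $B(v,R_2-1)$. On $B_v$, both lie between $Y^{a,-}$ and $Y^{a,+}$ during $[T_1,2T_1]$. By (a) they agree on $B(v,R_1)$ at time $2T_1$. Both also lie between $Y^{-,-}$ and $Y^{+,+}$ at all times after $T_1$. By (b) they agree on $S(v,R_1)$ throughout $[2T_1,t]$. By induction over the updates, they agree on all of $B(v,R_1)$ throughout $[2T_1,t]$.
\end{proof}

The third lemma recovers the whole configuration from the hub spins. Put $t'=t-T_1$. For $\eta\in\{\pm\}^H$, let $W^{\eta,+}$ and $W^{\eta,-}$ be the chains on $V\setminus H$ with $H$ frozen to $\eta$, started at time $t'-T_0$ from all $+$ and all $-$, with the updates in $U$ censored until time $t'$. We regard them as configurations on $V$.

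\begin{lemma}\label{lem:forget}
For every $\eta$, $\PP(W^{\eta,+}_t\ne W^{\eta,-}_t)\le e^{-L}$. For every $x$, if $X^x$ equals $\eta$ on $H$ throughout $[t',t]$, then $W^{\eta,-}_t\le X^x_t\le W^{\eta,+}_t$.
\end{lemma}
\begin{proof}
No hub has a neighbor outside $U$. So until time $t'$, the chains $W^{\eta,\pm}$ evolve on $V\setminus U$ as if all of $U$ were frozen to $\pm$. Therefore $W^{\eta,-}_{t'}\le X^x_{t'}\le W^{\eta,+}_{t'}$ on $V\setminus H$. This order persists while $X^x$ equals $\eta$ on $H$, which proves the second claim.

Let $p_s(u)=\PP(W^{\eta,+}_s(u)\ne W^{\eta,-}_s(u))$. Corollary~\ref{cor:global} on $V\setminus U$ and Lemma~\ref{lem:influence} give $p_{t'}(u)\le2n^{-3}+\sum_{w\in U}\Gamma(u,w)$ for $u\notin U$. By Lemma~\ref{lem:step}, $p_s(u)$ is nonincreasing. So by~\eqref{eq:decay}, for all $s\ge t'$,
\[
\sum_{u\notin U'}p_s(u)\le2n^{-2}+|U|e^{-\gamma(R_3-R_2)}\le e^{-2L}.
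\]
For $u\in U'\setminus H$, property (H1) lets us apply Lemma~\ref{lem:step} with $\Lambda=V\setminus H$ and $D=D_1$. Put $a_j=\sum_{u\in U'\setminus H}p_{t'+jT(D_1)}(u)$. The column sums of $A$ are at most $\frac12$, so $a_{j+1}\le\frac12(a_j+e^{-2L})$. Hence $a_J\le n^{-3}+e^{-2L}$. Since $t'+JT(D_1)=t$, the first claim follows.
\end{proof}

Let $\mathsf u$ be the uniform measure on $\{\pm\}^H$. Let $\mathsf b_t$ be the product measure on $\{\pm\}^H$ in which coordinate $v$ has mean $\rho_v(t-3T_1)$.

\begin{proposition}\label{prop:reduction}
For $t$ as in~\eqref{eq:range},
\[
\delta(t)=\|\mathsf b_t-\mathsf u\|+O(e^{-cL}).
\]
If $nt$ is an integer, then also $\delta_{\rm disc}(nt)=\delta(t)+o(1)$.
\end{proposition}
\begin{proof}
Fix $x$ and define, in turn,
\[
\xi_v=X^x_{T_1}(v),\qquad \eta_v=Z^{v,\xi_v}_{t'}(v)\quad(v\in H),\qquad \widetilde X=W^{\eta,+}_t .
\]
The vector $\xi$ uses the updates in $V\times[0,T_1]$. The pair $Z^{v,\pm}_{t'}$ uses its initial samples and the updates in $B_v\times(T_1,t']$. The family of all $W^{\eta,\pm}_t$ uses the updates in $(V\setminus U)\times(t'-T_0,t']$ and in $V\times(t',t]$. These regions are pairwise disjoint, so these objects are independent.

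Let $\nu_x$ be the law of $\xi$. Let $\mathsf K$ be the kernel on $\{\pm\}^H$ that multiplies its input coordinatewise by a sample of $\mathsf b_t$. Let $\mathsf W(\eta,\cdot)$ be the law of $W^{\eta,+}_t$. By independence and~\eqref{eq:Zmean}, the law of $\widetilde X$ is $\nu_x\mathsf K\mathsf W$.

Let $\mathcal G$ be the event that $\mathcal Q_v(0)$, $\mathcal S_v$ and $\mathcal Q_v(t-2T_1)$ hold for all hubs $v$, and that $W^{\eta,+}_t=W^{\eta,-}_t$ for the random $\eta$ above. We have $|H|=e^{o(L)}$, and $\eta$ is independent of the family $W$. So Lemmas~\ref{lem:quiet}--\ref{lem:forget} give $\PP(\mathcal G)\ge1-e^{-cL}$. On $\mathcal G$, the hub spins of $X^x$ equal $\xi$ during $[T_1,2T_1]$. They therefore equal $\eta$ at time $t'$, and they are constant during $[t',t]$. By Lemma~\ref{lem:forget}, $X^x_t=\widetilde X$ on $\mathcal G$. Thus
\begin{equation}\label{eq:factor}
\big\|\PP(X^x_t\in\cdot)-\nu_x\mathsf K\mathsf W\big\|\le e^{-cL}\qquad\text{for all }x .
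\end{equation}

Averaging over $x\sim\mu$ gives $\|\mu-\mu_H\mathsf K\mathsf W\|\le e^{-cL}$, where $\mu_H$ is the marginal of $\mu$ on $H$. Reveal the hub spins one at a time. Each has mean zero, and hubs are at distance more than $R_3$ from each other. So Lemma~\ref{lem:influence} and~\eqref{eq:decay} give $\|\mu_H-\mathsf u\|\le|H|e^{-\gamma R_3}$. Since $\mathsf u\mathsf K=\mathsf u$, we get $\|\mu-\mathsf u\mathsf W\|=O(e^{-cL})$.

The kernel $\mathsf W$ preserves total variation distance, because $\eta$ can be read off from $W^{\eta,+}_t$. Therefore
\[
\big\|\PP(X^x_t\in\cdot)-\mu\big\|=\|\nu_x\mathsf K-\mathsf u\|+O(e^{-cL}).
\]
Every row of $\mathsf K$ is at distance $\|\mathsf b_t-\mathsf u\|$ from $\mathsf u$, so convexity gives the upper bound on $\delta(t)$. When $x$ is all $+$, Lemma~\ref{lem:quiet} shows that $\nu_x$ is within $e^{-cL}$ of a point mass. This gives the lower bound.

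Now let $k=nt$ be an integer. Conditioned on there being exactly $k$ rings in $V\times[0,t]$, the state $X^x_t$ has the law of the discrete chain after $k$ steps. The pair $(\widetilde X,\mathbf 1_{\mathcal G})$ depends only on the initial samples and on the updates in
\[
\mathcal R=(V\times[0,T_1])\cup(U\times[0,t])\cup(V\times[t-2T_0,t]).
\]
This region is a fraction $p\le|U|/n+3T_0/t=o(1)$ of $V\times[0,t]$. The conditioning changes the law of the number of rings in $\mathcal R$ from Poisson$(kp)$ to $\mathrm{Bin}(k,p)$. It does not change the law of the updates in $\mathcal R$ given their number. These two distributions are at total variation distance at most $p$~\cite{BH}. So under the conditioning $\mathcal G$ still has probability $1-o(1)$, and the law of $\widetilde X$ changes by $o(1)$. Hence~\eqref{eq:factor} holds for the discrete chain with error $o(1)$, uniformly in $x$.
\end{proof}

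\subsection{Proof of the Main Results}

We use the following form of the hypercube computation of~\cite{DGM}.

\begin{lemma}\label{lem:clt}
Let $\mathsf b$ be a product measure on a finite cube with means $\rho_i\ge0$, and let $\mathsf u$ be uniform. Then $\|\mathsf b-\mathsf u\|-\Psi(\sum_i\rho_i^2)\to0$ uniformly as $\max_i\rho_i\to0$.
\end{lemma}
\begin{proof}
Passing to a subsequence, assume $\sum\rho_i^2\to m\in[0,\infty]$. Suppose $m<\infty$. Under $\mathsf u$, the variable $\log(\mathsf b/\mathsf u)=\sum\rho_i\sigma_i-\frac12\sum\rho_i^2+o(1)$ converges in law to $\sqrt m\,\mathcal N-m/2$, by Lindeberg's theorem. Hence
\[
\|\mathsf b-\mathsf u\|=\mathsf u\big[(1-\mathsf b/\mathsf u)_+\big]\to\EE\big(1-e^{\sqrt m\,\mathcal N-m/2}\big)_+=\Psi(m).
\]
If $m=\infty$, project onto sets of coordinates on which $\sum\rho_i^2$ has an arbitrarily large finite limit. This shows that the distance tends to one.
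\end{proof}

\begin{proof} (Theorem~\ref{thm:main})
We work on the event that the conclusions of Lemmas~\ref{lem:sparse}--\ref{lem:hubs} hold. By~\eqref{eq:lambda-asym},
\begin{equation}\label{eq:ratio}
\lambda(L-j)\ge c(\cosh\beta)^j\lambda(L)\qquad(-1\le j\le L),
\end{equation}
and $\lambda(L-j)=\Theta(\lambda(L))$ for bounded $j$.

\medskip\noindent\emph{Part (i).}
Take $t=L^{7/8}/\lambda(\Delta)$, which satisfies~\eqref{eq:range}. By~\eqref{eq:energy} applied to a star, $\lambda(k)$ is the mean conditional variance of a uniform sign given $k$ independent noisy copies of it. So $\lambda(k)$ is nonincreasing in $k$. Propositions~\ref{prop:rate} and~\ref{prop:reduction} now give
\[
\delta(t)\le\sum_{v\in H}\rho_v(t-3T_1)+O(e^{-cL})\le\exp\big(L^{3/4}-(1-o(1))L^{7/8}\big)+O(e^{-cL}).
\]
By~\eqref{eq:standard}, $1/\tau\ge(1-o(1))\lambda(\Delta)$.

For the reverse inequality, let $d_v=\Delta$ and use $\sigma_v$ as a test function. This gives $1/\tau\le\mu[\sech^2(\beta\Sigma)]$. On $B(v,R_2-1)$, both $\mu$ and $\mu_v$ are mixtures of the Gibbs measures with fixed spins on $S(v,R_2)$. Couple each of these monotonically to the one with all $+$ boundary. By Lemma~\ref{lem:influence} and~\eqref{eq:decay}, the laws of $\Sigma$ under $\mu$ and $\mu_v$ are at distance at most $2\Delta e^{-\gamma(R_2-1)}=o(\lambda(\Delta))$. By~\eqref{eq:energy}, $1/\tau\le(1+o(1))\lambda(\Delta)$. Since $\tau_{rel}=n\tau$, part (i) follows.

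\medskip\noindent\emph{The time $t_n$.}
In the definition of $t_n$, the terms with $k>L$ are negative. By~\eqref{eq:mk} and~\eqref{eq:ratio}, the term $k=L-j$ is at most $C(j+1)(\cosh\beta)^{-j}\log L/\lambda(L)$. The term $k=L-1$ is at least $c\log L/\lambda(L)$. So $t_n=\Theta(\log L/\lambda(L))$, and the maximum is attained at some $k_*\le L$ with $L-k_*$ bounded. For a large enough constant $j_0$,
\begin{equation}\label{eq:low}
\sum_{k<L-j_0}m_ke^{-\lambda(k)t_n/2}\le\sum_{j>j_0}\Big(\frac{L+1}d\Big)^{j+1}L^{-c(\cosh\beta)^j}=o(1).
\end{equation}
Let $\mathcal K=\{L-j_0,\dots,L+1\}$. By~\eqref{eq:mk} and~\eqref{eq:low}, uniformly in $t\ge t_n/2$,
\begin{equation}\label{eq:M}
M_n(t)=\sum_{k\in\mathcal K}m_ke^{-2\lambda(k)t}+o(1).
\end{equation}
For all $k$ we have $m_ke^{-2\lambda(k)t_n}\le1$, with equality at $k_*$. Hence, for $0\le y\le\lambda(L)t_n$,
\begin{equation}\label{eq:window}
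M_n\Big(t_n+\frac y{\lambda(L)}\Big)\le Ce^{-cy}+o(1),\qquad M_n\Big(t_n-\frac y{\lambda(L)}\Big)\ge e^{cy}.
\end{equation}

\medskip\noindent\emph{Part (iii).}
Let $t\in[t_n/2,2t_n]$, so that~\eqref{eq:range} holds, and write $\rho_v=\rho_v(t-3T_1)$. The estimates that follow are uniform in $t$. By Proposition~\ref{prop:rate}, $\rho_v^2\le e^{-\lambda(d_v)t_n/2}$ for all hubs, so $\max_v\rho_v\to0$. By~\eqref{eq:tail}, \eqref{eq:low} and Markov's inequality, with high probability the hubs with $d_v\notin\mathcal K$ contribute $o(1)$ to $\sum_v\rho_v^2$.

If $d_v\in\mathcal K$, then $\lambda(d_v)t=\Theta(\log L)$ and $\lambda(d_v)T_1=o(1)$. Proposition~\ref{prop:rate} then gives $\rho_v^2=(1+o(1))e^{-2\lambda(d_v)t}$. For $k\in\mathcal K$, Lemma~\ref{lem:degrees} gives
\[
|N_k-m_k|e^{-2\lambda(k)t}\le(\log L)\,e^{-\lambda(k)t}\sqrt{M_n(t)}=o(1)\,(1+M_n(t)).
\]
Together with~\eqref{eq:M} this shows that
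\[
\sum_{v\in H}\rho_v^2=(1+o(1))M_n(t)+o(1).
\]
The function $\Psi$ is continuous on $[0,\infty]$, with $\Psi(0)=0$ and $\Psi(\infty)=1$. So Proposition~\ref{prop:reduction} and Lemma~\ref{lem:clt} give $\delta(t)=\Psi(M_n(t))+o(1)$, and the same for $\delta_{\rm disc}(nt)$ when $nt$ is an integer.

By~\eqref{eq:window}, $\Psi(M_n(t))\to1$ for $t\le2t_n/3$ and $\Psi(M_n(t))\to0$ for $t\ge3t_n/2$. Since $\delta$, $\delta_{\rm disc}$ and $M_n$ are nonincreasing, the approximation extends to all times.

\medskip\noindent\emph{Part (ii).}
By (iii) and~\eqref{eq:window}, there is a constant $y=y(d,\beta,\eps)$ such that with high probability $|\tau_{mix}(\eps)-nt_n|\le ny/\lambda(L)$. Finally $\log L=(1+o(1))\log\log n$, so $1/\lambda(L)=\Theta(t_n/\log\log n)$.
\end{proof}

\begin{proof} (Theorem~\ref{thm:fields})
The upper bound follows from Theorem~\ref{thm:general} and Lemmas~\ref{lem:sparse} and~\ref{lem:degrees}. The lower bound is attained by the homogeneous model, by Theorem~\ref{thm:main}(ii), since $\log t_n=(\log\cosh\beta+o(1))L$.
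\end{proof}

\end{document}
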